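# What the projection discards: optimal estimation of large-dimensional tensor factor models by centred projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** The projection estimator of the mode-$k$ loadings in a Tucker tensor factor model keeps the part of the data spanned by the other loadings and discards the rest, which is pure noise. We ask whether anything is lost. With $p=p_1\cdots p_K$ series and unknown weak correlation in the noise, its error has a floor of order $1/p$ that no sample length $T$ removes. No estimator based on the projected data does better, even if the other loadings are known. We show that, when the rows of those loadings are exchangeable, the discarded data lower the floor by exactly the factor $\sqrt{p/p_k}$. One further step, with each projector replaced by a centred version, attains the minimax squared error $(p_k/p)(1/T+1/p^2)$. It needs four moments and no sparsity, separability or serial independence. The remaining floor can be simulated by shuffling the estimated loadings, which yields confidence regions with no upper limit on $T$. We also obtain the minimax rate for weak factors.

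*Keywords:* Exchangeable loadings; Minimax rate; Projection estimation; Tensor factor model.

*2020 MSC:* Primary 62H25; Secondary 62C20.

## 1. Introduction

Bilateral trade by product, portfolio returns sorted on several characteristics and sequences of medical images are all time series of arrays. Factor models summarize such data by a few common series. Their theory was built for vectors [2, 8], then extended to matrices [9, 19] and to tensors [10, 12]. The usual tensor specification is the Tucker model

$$\mathcal X_t=\mathcal F_t\times_1A_1\times_2\cdots\times_KA_K+\mathcal E_t,\qquad 1\le t\le T,\tag{1.1}$$

with $p_k\times r_k$ loading matrices $A_k$. Write $p=\prod_kp_k$ and $p_{-k}=p/p_k$.

Barigozzi, He, Li and Trapani [5], henceforth BHLT, estimate $A_k$ by principal components after projecting the data on preliminary estimates of the other loadings. When the noise is correlated in an unknown way, the error has two parts. One is a sampling error of order $(Tp_{-k})^{-1/2}$. The other does not decrease with $T$, and we call it the *floor*. The gain from projection is to lower the floor from $1/p_k$ to, at best, $1/p$. Projection on the true loadings also gives $1/p$, and BHLT take this as the benchmark of optimality.

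The floor is visible in their simulations. For $10\times10\times10$ arrays with i.i.d. loadings, they report errors $0.0322$, $0.0248$ and $0.0202$ at $T=50$, $100$ and $200$. The squares are close to $0.042/T+0.0002$, so at $T=200$ about half of the squared error does not respond to $T$.

The benchmark looks unbeatable because the projection removes no signal. However, the noise it removes carries information about the covariance of the noise it keeps. We determine how much this information is worth when nothing is known about the covariance except that its eigenvalues are bounded.

### 1.1. Contributions of the paper

Call a mode *exchangeable* if the order of the rows of its loading matrix is random and unrelated to everything else, as it is for i.i.d. loadings. Let $q_k$ be the product of the dimensions of the exchangeable modes other than $k$.

First, we prove that the minimax rate for the mean squared error of $A_k$ is

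$$\frac1{Tp_{-k}}+\frac1{p^2q_k},\tag{1.2}$$

and that a *centred projection* attains it. If all modes are exchangeable, (1.2) equals $p_{-k}^{-1}(T^{-1}+p^{-2})$, which is the rate of Bai [2] for a vector of $p$ series divided by $p_{-k}$. Each loading is shared by $p_{-k}$ series. Projection exploits this in the sampling error only, whereas centring exploits it in the floor as well.

Second, we prove that no estimator based on the projected data improves on the floor $1/p$. With $p_1=\dots=p_K=n$ and all modes exchangeable, the comparison is as follows.

| Estimator | Squared floor | Floor negligible when |
|---|---|---|
| Mode-wise principal components | $n^{-2}$ | $T\ll n^{3-K}$ |
| Projection, on estimated or true loadings | $n^{-2K}$ | $T\ll n^{K+1}$ |
| Centred projection (minimax) | $n^{-(3K-1)}$ | $T\ll n^{2K}$ |

Third, we give confidence regions that remain valid when the floor is not negligible. Last, we extend both bounds to weak factors.

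### 1.2. Related literature

The closest results are the rates for projection estimators in Yu et al. [19], BHLT, Zhang et al. [22] and Chen and Lam [11]. Barigozzi, Cho and Maeng [4] extend this theory to heavy tails. To our knowledge, all available bounds under unrestricted weak serial and cross-sectional correlation contain a floor of order at least $1/p$. Lower bounds for the sampling error appear in [7, 12, 21].

Other methods rely on structure in the noise. Autocovariance methods require serially uncorrelated noise [10, 12], heteroskedastic principal components require independent entries [20, 23], and penalized likelihood requires a sparse covariance [3]. We use randomness of the loadings instead. Leeb and Romanov [13] use random loadings for a different purpose, to show the benefit of whitening.

Several ingredients are borrowed. Weights with vanishing trace or diagonal are classical bias corrections for instrumental variables [1, 15]. Borusyak and Hull [6] centre an instrument over counterfactual assignments and use those assignments for inference. Our centring operator is the U-centring of Székely and Rizzo [16], and the variance computation in Lemma A.1 goes back to Mantel [14].

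STRUCTURE. Section 2 defines the estimator, Section 3 states the results and Section 4 concludes. Section 5 proves the theorems, using the lemmas of Appendix A.

NOTATION. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. We write $e_i$ for a coordinate vector and $\mathbf 1$ for a vector of ones. The mode-$k$ unfoldings of $\mathcal X_t,\mathcal F_t,\mathcal E_t$ are $X_{k,t},F_{k,t},E_{k,t}$. Kronecker factors are reordered when convenient. Limits are taken as $\min\{T,p_1,\dots,p_K\}\to\infty$, and the law of the data may change with the dimensions. Positive constants $c,C$ do not depend on the dimensions.

## 2. Methodology

### 2.1. Weighted mode-wise covariance matrices

Absorbing the normalization of the loadings into the factors, we write

$$\mathcal X_t=\sqrt\lambda\,\mathcal F_t\times_{k=1}^KU_k+\mathcal E_t,\qquad U_k^\top U_k=I_{r_k}.$$

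The strong factors of BHLT correspond to $\lambda=p$ and $A_k=\sqrt{p_k}\,U_k$. Put $P_k=U_kU_k^\top$ and $V_k=\otimes_{j\ne k}U_j$.

For a symmetric $p_{-k}\times p_{-k}$ weight $W$, let

$$M_k(W)=\frac1{T\lambda}\sum_{t=1}^TX_{k,t}WX_{k,t}^\top.$$

The scale $\lambda$ does not affect the eigenvectors. The initial estimator of BHLT uses $W=I$, and their projection estimator uses $W=\otimes_{j\ne k}\widehat P_j$, where $\widehat P_j$ estimates $P_j$. Expanding the product gives

$$M_k(W)=U_k\Gamma_k(W)U_k^\top+L_k(W)U_k^\top+U_kL_k(W)^\top+Q_k(W),\tag{2.1}$$

where

$$\Gamma_k(W)=\frac1T\sum_tF_{k,t}V_k^\top WV_kF_{k,t}^\top,\qquad L_k(W)=\frac1{T\sqrt\lambda}\sum_tE_{k,t}WV_kF_{k,t}^\top,$$

$$Q_k(W)=\frac1{T\lambda}\sum_tE_{k,t}WE_{k,t}^\top.$$

Let $\Sigma=T^{-1}\sum_t\operatorname{Cov}(\operatorname{vec}E_{k,t})$. The mean of the random linear map $Q_k$ is the deterministic map $\bar Q_k$ given by

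$$x^\top\bar Q_k(W)y=\lambda^{-1}\langle\Sigma,W\otimes xy^\top\rangle.\tag{2.2}$$

The sampling error comes from $L_k$ and the floor from $\bar Q_k$.

### 2.2. Centred projection matrices

At the true projectors, (2.2) is a quadratic form in each $U_j$, $j\ne k$. Its average over relabellings of the rows does not vanish in general. We remove that average separately in every exchangeable mode, so that only the interaction of all these modes survives.

For $n\ge4$, let $\mathbb V_n$ be the space of symmetric $n\times n$ matrices with zero diagonal and zero row sums, and let $J=I-\mathbf 1\mathbf 1^\top/n$. The orthogonal projection of a symmetric matrix $M$ on $\mathbb V_n$ is

$$\mathcal C(M)=J\{M-\operatorname{diag}(d)\}J,\qquad d=\frac n{n-2}\Big(m-\frac{\mathbf 1^\top m}{n(n-1)}\mathbf 1\Big),\tag{2.3}$$

where $m$ is the diagonal of $JMJ$.

Given a set of modes $\mathcal R$, let $\Phi_j=\mathcal C$ for $j\in\mathcal R$, and let $\Phi_j$ be the identity map otherwise. An *$\mathcal R$-step* from projectors $\widehat P_1,\dots,\widehat P_K$ returns, for each $k$, orthonormal eigenvectors for the $r_k$ largest eigenvalues of

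$$M_k\big(\otimes_{j\ne k}\Phi_j(\widehat P_j)\big).$$

An $\emptyset$-step is the projection step of BHLT. Centred weights have trace zero, so they subtract covariances computed from the data that a projection would discard.

> **Algorithm 1. Centred projection estimator.**
>
> 1. For each $k$, compute the $r_k$ leading eigenvectors of $M_k(I)$.
> 2. Apply one $\emptyset$-step, obtaining the projection estimators $\widetilde U_k$.
> 3. Apply one $\mathcal R$-step, obtaining eigenvectors $\check U_k$ and the diagonal matrices $\check\Lambda_k$ of their eigenvalues.
> 4. Return $\check A_k=\sqrt{p_k}\,\check U_k$ and $\check P_k=\check U_k\check U_k^\top$.

By (2.3), a centred projector is applied through demeaning, a low-rank product and a diagonal scaling. Step 3 therefore has the same order of cost as Step 1.

We will use the notation

$$\mathcal R_k=\mathcal R\setminus\{k\},\qquad q_k=\prod_{j\in\mathcal R_k}p_j,\qquad W_k^*=\otimes_{j\ne k}\Phi_j(P_j),$$

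$$\sigma_k=\sqrt{\frac{p_k}{T\lambda}},\qquad \rho_k=\sigma_k+\frac1{\lambda\sqrt{q_k}}.$$

For $\lambda=p$, the order of $\rho_k^2$ is (1.2).

### 2.3. Simulating the remaining floor

A weight built from shuffled loadings misses the signal. It interacts with the noise covariance in the same way, in law, as the correct weight. This gives replicates of the estimation error.

> **Algorithm 2. Replicates of the error in row $i$ of $\check A_k$.** Take an estimate $\widehat\Omega$ of the sampling covariance, as specified in Theorem 3.3. Independently for $l=1,\dots,m$:
>
> 1. Permute the rows of each $\widetilde U_j$, $j\in\mathcal R_k$, uniformly and independently. Form the weight $W^{(l)}$ of Step 3 above from the permuted matrices.
> 2. Draw $z_l\sim N(0,I_{r_k})$ and set
> $$y_l=\sigma_k\widehat\Omega^{1/2}z_l+\sqrt{p_k}\,\check\Lambda_k^{-1}\check U_k^\top M_k(W^{(l)})(I-\check P_k)e_i.$$

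## 3. Theoretical results

### 3.1. Assumptions

We call $(\mathcal F_1,\dots,\mathcal F_T,U_1,\dots,U_K)$ the *signal*.

**Assumption 1.** *The order $K\ge2$ and the ranks $r_k$ are fixed and known. With probability tending to one, the eigenvalues of $T^{-1}\sum_tF_{k,t}F_{k,t}^\top$ lie in $[c,C]$ for every $k$.*

**Assumption 2.** *The vector $\varepsilon\in\mathbb R^{Tp}$ of all noise entries has mean zero and is independent of the signal. Moreover, $\|\operatorname{Cov}(\varepsilon)\|\le C$, and $\operatorname{Var}(\varepsilon^\top B\varepsilon)\le C\|B\|_F^2$ for every deterministic matrix $B$.*

Assumption 2 holds when $\varepsilon$ is a linear transformation, of bounded spectral norm, of independent standardized variables with bounded fourth moments. It allows heteroskedasticity and correlation along all modes and over time. The eigenvalue bound is the notion of weak dependence in [8], and is weaker than absolute summability of the covariances. Unlike BHLT, we do not allow dependence between factors and noise.

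**Assumption 3.** *For each $j\in\mathcal R$: (i) the law of the signal is unchanged by any fixed permutation of the rows of $U_j$; (ii) $\max_i\|U_j^\top e_i\|\to0$ in probability, and $\|U_j^\top\mathbf 1\|^2\le(1-c)p_j$ with probability tending to one.*

Assumption 3 holds if the rows of $A_j$ in (1.1) are i.i.d. with a finite nonsingular covariance matrix, independently of everything else. Their mean is arbitrary. It also holds for any deterministic matrix satisfying (ii) whose rows are assigned to the units at random. Part (ii) ensures that demeaning does not destroy a factor. The simulation design of BHLT satisfies all three assumptions with $\mathcal R=\{1,\dots,K\}$.

The last assumption concerns a given mode $k$ and row $i$, and is used only for inference.

**Assumption 4.** *(i) The absolute row sums of $\Sigma$ are bounded by $C$, and with probability tending to one so are the absolute entries of every $\sqrt{p_j}\,U_j$. (ii) The conditional law, given the signal, of*

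$$g_i=\Gamma_k(W_k^*)^{-1}\frac1{\sqrt T}\sum_tF_{k,t}V_k^\top W_k^*E_{k,t}^\top e_i$$

*converges weakly in probability to $N(0,\Omega)$, with $\Omega$ fixed and positive definite.*

These are the counterparts of Assumptions 2(i), 3(ii) and 5(i) in BHLT.

### 3.2. Asymptotic properties of a projection step

As in BHLT, we first allow a generic preliminary estimator. It may depend on the data in any way.

**Sufficient Condition.** *The rank-$r_j$ orthogonal projectors $\widehat P_j$ satisfy $\|\widehat P_j-P_j\|_F=O_P(\eta_j)$, where $\sqrt{p_j}\,\eta_j\to0$ for every $j$.* We write $\eta=\max_j\eta_j$.

**Theorem 3.1.** *Let $\lambda=p$, and let Assumptions 1, 2 and 3(ii) and the Sufficient Condition hold. Let $U^+$ be the mode-$k$ output of an $\mathcal R$-step, with eigenvalue matrix $\Lambda$, and put $H=U_k^\top U^+$. Then $H^\top H=I+o_P(1)$, $H\Lambda^{-1}=\Gamma_k(W_k^*)^{-1}H+o_P(1)$, and*

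$$U^+-U_kH=(I-P_k)\{L_k(W_k^*)+\bar Q_k(W_k^*)U_k\}H\Lambda^{-1}+\Xi,\tag{3.1}$$

*where, for each $i$,*

$$\|\Xi\|_F=o_P(\sigma_k)+O_P\Big(\frac\eta p+\frac1{p^2}\Big),\qquad \|e_i^\top\Xi\|=o_P\Big(\frac1{\sqrt{Tp}}\Big)+O_P\Big(\frac\eta p+\frac1{p^2}\Big).$$

The initial estimator meets the Sufficient Condition if

$$p_j=o(Tp_{-j})\quad\text{for every }j.\tag{3.2}$$

This is automatic when $T\ge\max_jp_j$, and hence whenever the floor $1/p$ exceeds the sampling error.

**Corollary 3.1.** *Let $\lambda=p$, and let Assumptions 1 and 2 and (3.2) hold. Let $U^+$ be obtained by any fixed positive number of $\emptyset$-steps from the initial estimator, or by projection on the true loadings. Then*

$$\|U^+-U_kH\|_F=O_P(\sigma_k+1/p).$$

*Suppose in addition that $\Sigma=\otimes_j\Psi_j$ with $\Psi_j\succeq cI$, that $\|(I-P_k)\Psi_kU_k\|_F\ge c$ with probability tending to one, and that $T/(pp_k)\to\infty$. Then this error exceeds $c'/p$, for some $c'>0$, with probability tending to one.*

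Thus the floor is not an artefact of the bounds. Neither further projections nor randomness of the loadings removes it.

### 3.3. Asymptotic properties of the centred estimator

Put $H_k=U_k^\top\check U_k$, which is asymptotically orthogonal.

**Theorem 3.2.** *Let $\lambda=p$, and let Assumptions 1–3 and (3.2) hold. Then, for every $k$,*

$$\frac1{p_k}\|\check A_k-A_kH_k\|_F^2=O_P\Big(\frac1{Tp_{-k}}+\frac1{p^2q_k}\Big).$$

If exchangeability fails but Assumption 3(ii) holds, Theorem 3.1 still gives the rate of the projection estimator. Centring can also do better than Theorem 3.2 states. In the design of BHLT, each $\Psi_j$ is a combination of $I$ and $\mathbf 1\mathbf 1^\top$. By (2.2), $\bar Q_k$ then vanishes at every centred weight, and there is no floor at all.

**Theorem 3.3.** *Add Assumption 4 to the conditions of Theorem 3.2, and let $y_0=(\check A_k-A_kH_k)^\top e_i$.*

*(i) If $Tp_{-k}=o(p^2q_k)$, then $\sqrt{Tp_{-k}}\,H_ky_0\to N(0,\Omega)$ in distribution.*

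*(ii) Let $\mathcal R_k\ne\emptyset$, and suppose that $H_k\widehat\Omega H_k^\top\to\Omega$ in probability. Fix $1\le l\le m$, and let $\tau$ be the $l$-th smallest of $\|y_1\|,\dots,\|y_m\|$. Then, with no upper limit on $T$, for every $\delta>0$,*

$$\liminf\mathbb P(\|y_0\|\le\tau+\delta\rho_k)\ge\frac l{m+1},\qquad \tau=O_P(\rho_k).$$

*If $Tp_{-k}=O(p^2q_k)$, then $\mathbb P(\|y_0\|\le\tau)\to l/(m+1)$.*

When all modes are exchangeable, the condition in (i) is $T=o(p^2)$. The limit theorems of BHLT require at least $T=o(pp_k)$. In (ii) we take as given a consistent estimator of the long-run covariance, which the use of (i) also requires.

If the loadings have mean zero, in the sense that $\|U_j^\top\mathbf 1\|^2/p_j\to0$ for $j\in\mathcal R_k$, Lemma A.1 gives $W_k^*V_k=V_k+o_P(1)$. The limiting variance is then that of BHLT, so centring costs nothing to first order. Otherwise demeaning removes part of the signal and may increase the variance by a constant factor.

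### 3.4. Weak factors

The floor of the projection estimator is $1/\lambda$, so it dominates once $T\gg\lambda p_k$. It therefore matters sooner when factors are weak. Stack the noise into a tensor $\mathcal E$ of order $K+1$, and let

$$\xi=(T\lambda)^{-1/2}\sup_{\|w_0\|=\dots=\|w_K\|=1}\langle\mathcal E,w_0\otimes\cdots\otimes w_K\rangle.$$

**Theorem 3.4.** *Let $\lambda\ge1$, and let Assumptions 1–3 hold. There is $c_0>0$ with the following property. Suppose that, with probability tending to one, $\xi\le c_0^2$ and the starting projectors satisfy $\max_k\|P_k^{(0)}-P_k\|_F\le c_0$. Then the projectors obtained after $s\ge\log_2(T\lambda)$ successive $\mathcal R$-steps satisfy*

$$\max_k\|P_k^{(s)}-P_k\|_F=O_P\big(\max_k\rho_k\big).$$

*The least squares estimator is an admissible start.*

For Gaussian noise, a union bound over nets of the spheres, as in [17], gives $\xi^2\le C(T+\max_jp_j)/(T\lambda)$ with probability tending to one. The theorem then applies whenever $\lambda\ge C'(1+\max_jp_j/T)$. We do not claim that a start can be computed in polynomial time throughout this range.

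### 3.5. Lower bounds

**Theorem 3.5.** *Fix $K$, the ranks, $k$ and $\mathcal R$, and let $\lambda\ge\max(1,p_k/T)$. There is $c>0$ such that the following statements hold.*

*(i) For every sequence of estimators $\widehat P$, which may use the data and the true $U_j$, $j\ne k$, there are models satisfying Assumptions 1–3 for which*

$$\liminf\mathbb P\big(\|\widehat P-P_k\|_F\ge c\rho_k\big)\ge1/2.$$

*(ii) If $\widehat P$ uses only the true $U_j$, $j\ne k$, and the projected data $X_{k,t}V_k$, $t\le T$, the same holds with $\rho_k$ replaced by $\sigma_k+1/\lambda$.*

*In these models the factors and the noise are Gaussian and i.i.d. over time, and the eigenvalues of $\Sigma$ lie in $[1/2,3/2]$.*

Since $\|\check P_k-P_k\|_F^2=2p_k^{-1}\|\check A_k-A_kH_k\|_F^2$, part (i) shows that Theorems 3.2 and 3.4 are sharp. With $\mathcal R=\emptyset$, it shows that the projection estimator is rate-optimal for arbitrary deterministic loadings. Some condition such as exchangeability is therefore necessary for any gain.

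Part (ii) answers our question: discarding the noise costs a factor $\sqrt{q_k}$ in the floor. For weak factors it can cost consistency. Suppose that all modes are exchangeable, the noise is Gaussian, $\lambda$ is a large constant and $T/\max_jp_j\to\infty$. Then the centred iteration is consistent, whereas every estimator based on the projected data is inconsistent on some such model.

## 4. Concluding remarks

Projection on the true loadings is not the right benchmark when the noise covariance is unknown and the loadings are random. Each exchangeable mode $j\ne k$ divides the attainable floor by $\sqrt{p_j}$, and centring the projectors realizes this gain.

Our optimality statements concern covariances with bounded eigenvalues. Smaller classes, such as sparse or separable covariances, may allow faster rates. The results are asymptotic, and we report no numerical study. Demeaning may be costly when a mode is very short or its loadings are nearly constant. Such a mode can be left out of $\mathcal R$.

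## 5. Technical details

We fix $k$ and drop it from $U_k,P_k,V_k,\Gamma_k,L_k,Q_k,W_k^*,\sigma_k,\rho_k$ and $q_k$. Put $P^\perp=I-P$ and $Q^\circ=Q-\bar Q$. We work on the event where the assumed bounds on the signal hold. It has probability tending to one, is independent of the noise, and is invariant under row permutations.

For $j\in\mathcal R$, Lemma A.1(i) and Assumption 3(ii) give

$$U_j^\top\mathcal C(P_j)U_j=(U_j^\top JU_j)^2+o_P(1),\qquad U_j^\top JU_j\succeq cI.$$

Hence there is $\gamma>0$ such that, with probability tending to one,

$$2\gamma I\preceq\Gamma(W^*)\preceq CI.\tag{5.1}$$

By the same lemma, every rank-$r_j$ orthogonal projector $\widehat P_j$ satisfies

$$\|\Phi_j(\widehat P_j)\|_*\le4r_j,\qquad\|\Phi_j(\widehat P_j)-\Phi_j(P_j)\|_*\le C\|\widehat P_j-P_j\|_F.\tag{5.2}$$

**Proof of Theorem 3.1.** Let $\widehat W=\otimes_{j\ne k}\Phi_j(\widehat P_j)$ and $D=U^+-UH$. By (5.2) and Lemmas A.2 and A.4,

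$$\Gamma(\widehat W)=\Gamma(W^*)+o_P(1),\qquad\|L(\widehat W)\|_F+\|Q(\widehat W)\|=O_P(\sigma+1/p).$$

In view of (5.1), Lemma A.5 applies. It gives $\|D\|_F=O_P(\sigma+1/p)$, $\|\Lambda^{-1}\|=O_P(1)$ and both claims about $H$. Its identity for $D\Lambda$ shows that

$$\Xi\Lambda=P^\perp\Big[\{L(\widehat W)-L(W^*)\}H+Q^\circ(\widehat W)U^++\{\bar Q(\widehat W)-\bar Q(W^*)\}UH+\bar Q(\widehat W)D\Big].\tag{5.3}$$

Apply Lemma A.4 with $Z=I$ and with $Z=P^\perp e_i$. The first two terms contribute $o_P(\sigma)$ in Frobenius norm and $o_P((Tp)^{-1/2})$ in row $i$. The last two have Frobenius norm $O_P(\eta/p+\sigma/p+p^{-2})$. Finally, $\sigma/p=(Tp)^{-1/2}\sqrt{p_k}/p=o((Tp)^{-1/2})$. ∎

**Proof of Corollary 3.1.** For $W=I$, Lemma A.2 gives

$$\|L(I)\|_F+\|Q^\circ(I)\|_F=O_P(\sigma),\qquad\|\bar Q(I)\|\le C/p_k.$$

By Lemma A.5, the initial estimator has rate $\eta_j=\sigma_j+1/p_j$. Under (3.2), $\sqrt{p_j}\,\eta_j\to0$. Theorem 3.1 with $\mathcal R=\emptyset$ and Lemma A.2 then give the rate $\sigma_j+1/p$ after one step. This rate again meets the Sufficient Condition, so the upper bound follows by induction. For the true loadings take $\eta_j=0$.

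Under the additional conditions, $\sigma=o(1/p)$ and

$$\bar Q(VV^\top)=p^{-1}\Psi_k\prod_{j\ne k}\operatorname{tr}(\Psi_jP_j).$$

The singular values of $H\Lambda^{-1}$ are bounded away from zero with probability tending to one. The term containing $\bar Q$ in (3.1) therefore has norm at least a constant times $1/p$, and all other terms are $o_P(1/p)$. ∎

**Proof of Theorem 3.2.** By Corollary 3.1, Theorem 3.1 applies to Step 3 with $\eta=\max_j\sigma_j+1/p$. Since $\sigma_j/p=o((Tp)^{-1/2})$ and $qp_k\le p$,

$$\frac\eta p+\frac1{p^2}=o\Big(\frac1{\sqrt{Tp}}+\frac1{p\sqrt{qp_k}}\Big)=o\Big(\frac\rho{\sqrt{p_k}}\Big).\tag{5.4}$$

Hence $\|\Xi\|_F=o_P(\rho)$. Lemma A.2 gives $\|L(W^*)\|_F=O_P(\sigma)$, and Lemma A.3 gives $\|\bar Q(W^*)U\|_F=O_P(1/(p\sqrt q))$. Substitute these bounds in (3.1). ∎

**Proof of Theorem 3.3.** Write $H=H_k$, $D=\check U_k-UH$ and $x=P^\perp e_i$, and define

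$$b_0=\sqrt{p_k}\,\Gamma(W^*)^{-1}U^\top\bar Q(W^*)x,$$

with a generalized inverse if needed. Assumption 4(i) gives $\|Pe_i\|\le Cp_k^{-1/2}$. The two bounds of Lemma A.3 therefore give $b_0=O_P(1/(p\sqrt q))$, and Lemma A.2 gives $\sqrt{p_k}\,L(W^*)^\top Pe_i=o_P(\sigma)$. We also have

$$\sqrt{p_k}\,\Gamma(W^*)^{-1}L(W^*)^\top e_i=\sigma g_i,\qquad H\check\Lambda_k^{-1}H^\top=\Gamma(W^*)^{-1}+o_P(1).$$

Row $i$ of (3.1), together with (5.4), now yields

$$Hy_0=\sigma g_i+b_0+o_P(\rho).\tag{5.5}$$

Under the condition in (i), $b_0=o_P(\sigma)$ and $\rho/\sigma\to1$. This proves (i).

For (ii), consider one replicate. Let $W^\pi$ be the weight obtained by applying its permutations to the true loadings. Since $\mathcal R_k\ne\emptyset$, Lemma A.1(ii) gives $\|W^\pi V\|_F=o_P(1)$. Lemma A.4 applies to the pair $(W^{(l)},W^\pi)$. With Lemma A.2, it shows that $M=M_k(W^{(l)})$ satisfies $\|M\|=o_P(1)$, and that $x^\top L(W^{(l)})=o_P((Tp)^{-1/2})$.

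Because $x^\top U=0$, the bounds used for (5.3) give

$$x^\top M\check U_k=x^\top\{L(W^{(l)})H+Q(W^{(l)})\check U_k\}=x^\top\bar Q(W^\pi)UH+o_P(\rho/\sqrt{p_k}).\tag{5.6}$$

Next,

$$\check P_k-P=U(HH^\top-I)U^\top+D\check U_k^\top+UHD^\top.$$

Here $\|HH^\top-I\|=\|D\|^2$ and $\|D\|=O_P(\rho)$, while (5.5) gives $\|e_i^\top D\|=O_P(\rho/\sqrt{p_k})$. Thus $\|e_i^\top(\check P_k-P)\|=O_P(\rho/\sqrt{p_k})$. Since $\|M\|=o_P(1)$, we may replace $x$ by $(I-\check P_k)e_i$ on the left of (5.6). It follows that

$$Hy_l=\sigma H\widehat\Omega^{1/2}z_l+b_l+o_P(\rho),\tag{5.7}$$

where $b_l$ is $b_0$ with $\bar Q(W^\pi)$ in place of $\bar Q(W^*)$.

The permutations leave $U$ and $\Gamma(W^*)$ unchanged. Hence $b_l$ is the function defining $b_0$, evaluated at the permuted signal. By Assumption 3(i), we may first apply a further uniform permutation $\pi_0$ to the signal without changing its law. The compositions $\pi_0,\pi_1\pi_0,\dots,\pi_m\pi_0$ are i.i.d., so $(b_0,\dots,b_m)$ is exchangeable.

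Given the data, the signal and the permutations, the vectors $H\widehat\Omega^{1/2}z_l$ are i.i.d. Gaussian with covariance $\Omega+o_P(1)$. Given the signal and the permutations, $g_i$ is asymptotically $N(0,\Omega)$. Taking conditional characteristic functions shows that these $m+1$ vectors are asymptotically i.i.d. and independent of $(b_0,\dots,b_m)/\rho$.

By (5.5) and (5.7), $\rho^{-1}(\|y_0\|,\dots,\|y_m\|)$ is therefore tight, and each subsequential limit is exchangeable. In such a limit, the first coordinate is at most the $l$-th smallest of the others with probability at least $l/(m+1)$. The portmanteau theorem gives the first claim of (ii). If $Tp_{-k}=O(p^2q)$, then $\sigma/\rho$ is bounded away from zero. The independent Gaussian terms then exclude ties in the limit, which gives the second claim. ∎

**Proof of Theorem 3.4.** Constants in this proof do not depend on $c_0\le1$. Let $w\in\mathbb R^{p_{-k}}$ be a Kronecker product of unit vectors. The matrix

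$$Y=(T\lambda)^{-1/2}(E_{k,1}w,\dots,E_{k,T}w)$$

has $\|Y\|\le\xi$. Moreover, $Q(ww^\top)=YY^\top$ and $L(ww^\top)=YB^\top$, where $B$ has columns $T^{-1/2}F_{k,t}V^\top w$ and $\|B\|\le C$. Decomposing each symmetric $W_j$ spectrally, we obtain

$$\|L(\otimes_jW_j)\|+\|Q(\otimes_jW_j)\|\le C\xi\prod_j\|W_j\|_*\qquad\text{when }\xi\le1.\tag{5.8}$$

Put

$$\delta_s=\max_k\|P_k^{(s)}-P_k\|_F,\qquad\zeta=\max_k\|L_k(W_k^*)+Q_k(W_k^*)U_k\|_F.$$

Suppose that $\delta_s\le c_0$ and $\xi\le c_0^2$. For small $c_0$, (5.1), (5.2) and (5.8) verify the conditions of Lemma A.5 for the next step. Replacing the factors of the weight by their true values one at a time gives

$$\delta_{s+1}\le C\min\{\xi,\ \zeta+\xi\delta_s\}.$$

If $Cc_0\le1/2$, then $\delta_{s+1}\le c_0$, and by induction $\delta_s\le2C\zeta+2^{-s}$. Since $\lambda\ge1$, Lemmas A.2 and A.3 give $\zeta=O_P(\max_k\rho_k)$. Also $2^{-s}\le1/(T\lambda)\le\sigma_k$, which proves the rate.

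Finally, let $\mathcal S$ be the stacked common component and $\widehat{\mathcal S}$ its least squares estimate. Their difference has bounded rank in all $K+1$ modes, so it is a sum of boundedly many orthogonal rank-one tensors. Hence

$$\|\widehat{\mathcal S}-\mathcal S\|_F^2\le2\langle\mathcal E,\widehat{\mathcal S}-\mathcal S\rangle\le C\xi\sqrt{T\lambda}\,\|\widehat{\mathcal S}-\mathcal S\|_F.$$

By Assumption 1, the fitted projectors satisfy $\sqrt{cT\lambda}\,\|(I-\widehat P_k)U_k\|_F\le\|\widehat{\mathcal S}-\mathcal S\|_F$. Thus $\delta_0\le C\xi\le c_0$. ∎

**Proof of Theorem 3.5.** We use two standard facts [18, Chapter 2]. For $m\ge8$ there is $\Theta\subset\{\pm1\}^m$ with $|\Theta|\ge2^{m/8}$ and pairwise Hamming distances at least $m/8$. If the laws indexed by $\Theta$ have pairwise Kullback–Leibler divergences at most $\beta$, Fano's inequality states that every test has average error probability at least $1-(\beta+\log2)/\log|\Theta|$.

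*The signal.* Let the factors have i.i.d. $N(0,1)$ entries. For each $j$, fix $U_j^0$ with orthonormal columns that are orthogonal to $\mathbf 1$, are supported on the first $\lceil p_j/2\rceil$ coordinates, and have entries $O(p_j^{-1/2})$.

Let $m=\lfloor p_k/2\rfloor$ and $\delta\le1/2$. For $\omega\in\Theta$, replace the first column $u$ of $U_k^0$ by

$$u_\omega=\sqrt{1-\delta^2}\,u+\delta m^{-1/2}(0^\top,\omega^\top)^\top.$$

Then permute the rows of each loading matrix with index in $\mathcal R$, uniformly and independently. Assumptions 1 and 3 hold. We reveal the permutations to the statistician and condition on them.

For $\omega\ne\omega'$ we have $1-2\delta^2\le u_\omega^\top u_{\omega'}\le1-\delta^2/4$. The corresponding mode-$k$ projectors therefore satisfy

$$\delta^2/2\le\|P^\omega-P^{\omega'}\|_F^2\le8\delta^2.\tag{5.9}$$

Consequently, if the divergences are at most a sufficiently small constant times $p_k$, every estimator has error at least $\delta/3$ with average probability at least $3/4$, for large $p_k$.

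*The sampling error.* Take $\Sigma=I$. Even with the factors revealed, the divergences are at most $CT\lambda\delta^2$. We may thus take $\delta=c\sigma$, in both (i) and (ii).

*The floor in (i).* Let $B$ be a $p\times d$ orthonormal basis of the tensor product of the spaces $\mathbb R^{p_j}$, for $j\in\mathcal R\cup\{k\}$, and the column spaces of $U_j^0$, for the other $j$. This basis is deterministic, and $p_k\le d\le Cp_kq$.

Independently of $\omega$ and the permutations, draw a symmetric $d\times d$ matrix $G$ with density proportional to $\exp(-\|G\|_F^2/4)$. Set

$$\Sigma=I+\frac{BGB^\top}{6\sqrt d},\qquad Y=\lambda\,VV^\top\otimes P^\omega+\Sigma.$$

Generate the vectors $\operatorname{vec}X_{k,t}$ independently from $N(0,Y_+)$, where $Y_+$ is the positive part of $Y$. The event $\|G\|\le3\sqrt d$ has probability tending to one. On this event, $\Sigma$ has eigenvalues in $[1/2,3/2]$, and the data have the law of the factor model with noise covariance $\Sigma$.

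The range of $VV^\top\otimes P^\omega$ lies in that of $B$. Changing $\omega$ is therefore a shift of the Gaussian matrix $G$. By (5.9), the divergence between the laws of $Y$ is

$$9d\lambda^2\|VV^\top\otimes(P^\omega-P^{\omega'})\|_F^2\le Cp_kq\lambda^2\delta^2.$$

The data depend on $\omega$ only through $Y$, so this also bounds their divergence, whatever $T$ is. We may thus take $\delta=c/(\lambda\sqrt q)$.

The error probability, averaged over $\omega$, $G$ and the permutations, is at least $3/4$. Hence, for large dimensions, some fixed $\omega$ and some fixed $G$ with $\|G\|\le3\sqrt d$ give error probability at least $1/2$. Given this pair, the permutations are still uniform and $\Sigma$ is deterministic, so Assumptions 1–3 hold.

*The floor in (ii).* Take $d=p_k$ and $\Sigma=I_{p_{-k}}\otimes\Psi$, with $\Psi=I+G/(6\sqrt d)$. The columns of the matrices $X_{k,t}V$ are i.i.d. $N(0,\lambda P^\omega+\Psi)$. The preceding argument, applied to $Y=\lambda P^\omega+\Psi$, bounds the divergences by $Cp_k\lambda^2\delta^2$. We may thus take $\delta=c/\lambda$.

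In each part, use whichever of the two constructions gives the larger $\delta$. ∎

## Appendix A. Technical lemmas

The conventions of Section 5 remain in force.

**Lemma A.1.** *Let $n\ge4$.*

*(i) On symmetric matrices, (2.3) is the orthogonal projection on $\mathbb V_n$. It commutes with simultaneous permutations of rows and columns, and*

$$\|\mathcal C(M)\|_*\le4\|M\|_*,\qquad\|\mathcal C(UU^\top)-JUU^\top J\|\le12\max_i\|U^\top e_i\|^2.$$

*(ii) Let $W\in\mathbb V_n$, and let $\Pi$ be a uniform permutation matrix. For every matrix $M$ and unit vector $u$,*

$$\mathbb E\langle M,\Pi W\Pi^\top\rangle^2\le\frac{2\|M\|_F^2\|W\|_F^2}{n(n-3)},\qquad\mathbb E\|\Pi W\Pi^\top u\|^2\le\frac{2\|W\|_F^2}{n-3}.$$

*Proof.* (i) The diagonal of $J\operatorname{diag}(d)J$ is $(1-2/n)d+n^{-2}\mathbf 1\mathbf 1^\top d=m$, so $\mathcal C(M)\in\mathbb V_n$. Every $W\in\mathbb V_n$ has zero diagonal and satisfies $JWJ=W$, so $\langle\mathcal C(M),W\rangle=\langle M,W\rangle$. This identifies the projection. It commutes with permutations because they preserve $\mathbb V_n$.

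From (2.3), $\|d\|_1\le3\|m\|_1\le3\|M\|_*$ and $\|d\|_\infty\le3\|m\|_\infty$. For $M=UU^\top$ we have $m_i=\|U^\top Je_i\|^2\le4\max_h\|U^\top e_h\|^2$. Both bounds follow.

(ii) Since $\Pi W\Pi^\top\in\mathbb V_n$, we may replace $M$ by its projection on $\mathbb V_n$. Classify the quadruples $(a,b,a',b')$ with $a\ne b$ and $a'\ne b'$ according to whether the two pairs share two, one or no indices. The classes have sizes $2(n)_2$, $4(n)_3$ and $(n)_4$, where $(n)_h$ is the falling factorial.

Because the row sums vanish, the sums of $M_{ab}M_{a'b'}$ over the three classes are $2\|M\|_F^2$, $-4\|M\|_F^2$ and $2\|M\|_F^2$, and likewise for $W$. The expected product of the permuted entries of $W$ is its class average. Hence

$$\mathbb E\langle M,\Pi W\Pi^\top\rangle^2=\|M\|_F^2\|W\|_F^2\Big\{\frac2{(n)_2}+\frac4{(n)_3}+\frac4{(n)_4}\Big\}=\frac{2\|M\|_F^2\|W\|_F^2}{n(n-3)}.$$

For the second bound, apply the first to $M=e_iu^\top$ and sum over $i$. ∎

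**Lemma A.2.** *Let Assumptions 1 and 2 hold. For fixed $W$ and unit vectors $x,y$, conditionally on the signal,*

$$\mathbb E\|x^\top L(W)\|^2\le\frac{C\|WV\|_F^2}{T\lambda},\qquad\mathbb E\{x^\top Q^\circ(W)y\}^2\le\frac{C\|W\|_F^2}{T\lambda^2}.$$

*For every $W$, $\|\bar Q(W)\|\le C\|W\|_*/\lambda$ and $\|\Gamma(W)\|\le C\|W\|$.*

*Proof.* Each coordinate of $x^\top L(W)$ is a linear form in $\varepsilon$. Its coefficients have squared norm at most $(T^2\lambda)^{-1}\|WV\|_F^2\sum_t\|F_{k,t}\|_F^2$. The variable $x^\top Q(W)y$ is a quadratic form in $\varepsilon$ with matrix $(T\lambda)^{-1}I_T\otimes W\otimes xy^\top$. Assumptions 1 and 2 give the two moment bounds. The remaining bounds follow from (2.2) with $\|\Sigma\|\le C$, and from Assumption 1. ∎

**Lemma A.3.** *Under Assumptions 2 and 3(i),*

$$\mathbb E\|\bar Q(W^*)U\|_F^2\le\frac C{\lambda^2q}.$$

*If Assumption 4(i) also holds, then $\|e_i^\top\bar Q(W^*)U\|^2=O_P(1/(\lambda^2qp_k))$.*

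*Proof.* We may apply independent uniform permutations to the modes in $\mathcal R_k$ without changing any law. Condition on the signal before permutation, and put

$$W_0=\otimes_{j\in\mathcal R_k}\Pi_j\mathcal C(P_j)\Pi_j^\top.$$

Since $\|\mathcal C(P_j)\|_F^2\le r_j$, Lemma A.1(ii) bounds the second-moment matrix of the $j$-th vectorized factor by $Cp_j^{-2}I$. By independence, the second-moment matrix of $\operatorname{vec}W_0$ is the Kronecker product of these matrices, up to reordering. Therefore

$$\mathbb E\langle M,W_0\rangle^2\le Cq^{-2}\|M\|_F^2\quad\text{for every }M.\tag{A.1}$$

The product of the $P_j$ over $j\notin\mathcal R\cup\{k\}$ is a sum of boundedly many matrices $vv^\top$, where $v$ is a Kronecker product of columns of the $U_j$. Empty products equal one. It suffices to treat one such $v$ and one column $u$ of $U$. By (2.2),

$$e_i^\top\bar Q(W_0\otimes vv^\top)u=\lambda^{-1}\langle N_i,W_0\rangle,\qquad N_i=(I_q\otimes v\otimes e_i)^\top\Sigma(I_q\otimes v\otimes u).$$

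The matrices $N_i$ do not depend on the permutations, and

$$\sum_i\|N_i\|_F^2\le\|\Sigma(I_q\otimes v\otimes u)\|_F^2\le\|\Sigma\|^2q.$$

Together with (A.1), this proves the first bound.

Under Assumption 4(i), every absolute row sum of $N_i$ is at most $C\|v\|_1\|v\|_\infty\|u\|_\infty\le Cp_k^{-1/2}$. Thus $\|N_i\|_F^2\le Cq/p_k$, and (A.1) proves the second bound. ∎

**Lemma A.4.** *Let $\lambda=p$, and let Assumptions 1 and 2 hold. Let $Z$ be a $p_k\times a$ matrix with columns of norm at most one, and let $\|W_j\|_*\le C$. Suppose that $Z$, the $W_j$ and the signal are jointly independent of the noise. Let $\widehat W_j$ be arbitrary random matrices with $\|\widehat W_j-W_j\|_*=O_P(\eta_j)$, where $\sqrt{p_j}\,\eta_j\to0$. Then, with $W=\otimes_{j\ne k}W_j$ and $\widehat W=\otimes_{j\ne k}\widehat W_j$,*

$$\|Z^\top\{L(\widehat W)-L(W)\}\|_F+\|Z^\top Q^\circ(\widehat W)\|_F=o_P\Big(\sqrt{\frac a{Tp}}\Big),$$

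$$\|\bar Q(\widehat W)-\bar Q(W)\|=O_P(\eta/p),\qquad\|\Gamma(\widehat W)-\Gamma(W)\|=O_P(\eta).$$

*Proof.* Put $\Delta_j=\widehat W_j-W_j$ and $\alpha=\sqrt{a/(Tp)}$. Expand $\widehat W=\sum_SW^S$ over sets $S$ of modes other than $k$, where $W^S$ has factor $\Delta_j$ for $j\in S$ and $W_j$ otherwise. Then $W^\emptyset=W$ and $\|\widehat W-W\|_*=O_P(\eta)$. The last two claims follow from Lemma A.2.

We use an elementary fact. Suppose that a random linear map $\ell$ on a Euclidean space of dimension $h$ satisfies $\mathbb E\|\ell(z)\|^2\le\beta^2\|z\|^2$ for each fixed $z$. Summing over an orthonormal basis shows that its operator norm is $O_P(\beta\sqrt h)$. We apply this conditionally on $Z$, the $W_j$ and the signal.

Let $S\ne\emptyset$. The matrix $Z^\top L(W^S)$ is linear in $\otimes_{j\in S}(\Delta_jU_j)$, which lies in a space of dimension $\prod_{j\in S}p_jr_j$. Lemma A.2 allows $\beta=C\alpha$, so

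$$\|Z^\top L(W^S)\|_F=O_P\Big(\alpha\prod_{j\in S}\sqrt{p_j}\,\eta_j\Big)=o_P(\alpha).$$

Similarly, $Z^\top Q^\circ(W^S)$ is linear in $\otimes_{j\in S}\Delta_j$, which lies in a space of dimension $\prod_{j\in S}p_j^2$. Summing the bound of Lemma A.2 over the $ap_k$ entries allows $\beta=C\alpha p_{-k}^{-1/2}$. Hence

$$\|Z^\top Q^\circ(W^S)\|_F=O_P\Big(\alpha\,p_{-k}^{-1/2}\prod_{j\in S}p_j\eta_j\Big).$$

This is $o_P(\alpha)$ for $S\ne\emptyset$ because $\prod_{j\in S}p_j\le p_{-k}$. The same bound holds for $S=\emptyset$, where it is $o_P(\alpha)$ because $p_{-k}\to\infty$. ∎

**Lemma A.5.** *Let $M=U\Gamma U^\top+LU^\top+UL^\top+Q$ be symmetric, with $U^\top U=I_r$, $\Gamma\succeq\gamma I$ and $2\|L\|+\|Q\|\le\gamma/4$. Let $U^+$ contain its $r$ leading eigenvectors, with eigenvalue matrix $\Lambda$. Put $H=U^\top U^+$ and $D=U^+-UH$. Then $\Lambda\succeq(3\gamma/4)I$ and*

$$D\Lambda=(I-UU^\top)(LH+QU^+),\qquad\|D\|_F\le\frac2\gamma\|L+QU\|_F.$$

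*Moreover, $\|H\Lambda-\Gamma H\|\le2\|L\|+\|Q\|$, $H^\top H=I-D^\top D$ and $\|U^+U^{+\top}-UU^\top\|_F^2=2\|D\|_F^2$.*

*Proof.* Weyl's inequality gives the bound on $\Lambda$. Multiplying $MU^+=U^+\Lambda$ on the left by $I-UU^\top$ gives the identity for $D\Lambda$. Substituting $U^+=UH+D$ in it yields

$$\frac{3\gamma}4\|D\|_F\le\|L+QU\|_F+\frac\gamma4\|D\|_F.$$

Multiplying by $U^\top$ instead gives the bound on $H\Lambda-\Gamma H$. The last two identities follow from $U^\top D=0$ and the orthonormality of the columns of $U^+$. ∎
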